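# A Short Convergence Proof for the Dual Algorithm for $Av=b$ with Varying Norms

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Consider a linear map $A$ from a linear space $V$ to a real or complex normed space $X$, and a vector $b\in X$ outside the range $R(A)$. Write $\|\cdot\|'$ for the norm of $X^*$ and $S^\perp$ for the annihilator of a set $S\subset X$. The *primary problem* asks for a $v\in V$ minimizing $\|b-Av\|$. The *dual problem* asks for an $f\in R(A)^\perp$ with $\|f\|'=1$ such that $f(b)\ge |g(b)|$ for every $g\in R(A)^\perp$ with $\|g\|'\le1$.

Methods of this dual kind for one fixed norm go back to Sreedharan [8] and to Anton and Duris [1]. Borowsky [3] approached $\|\cdot\|$ by a pointwise convergent sequence of strictly convex norms, performing line searches in each until a tolerance is met. His main theorem says that, when $X$ is finite-dimensional and $A$ is 1–1, the limit points of the output solve the dual problem and yield solutions of the primary one.

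The longest part of his proof shows that each tolerance is eventually met. It uses the continuous dependence of a dual vector on its functional and a strict descent property, neither of which is proved in [3]. It also uses a characterization of dual solutions and a convergent subsequence of step lengths.

We give a self-contained proof that needs none of this. By the Hahn–Banach theorem, the best value of a line search from $f$ in the direction $h$ is the norm of $f$ on the kernel of $h$. The only point of the unit ball at which $f$ takes the value $\|f\|'$ lies outside that kernel. Compactness then shows that, until the tolerance is met, every step multiplies the bounded quantity $f(b)$ by at least a fixed factor greater than one. A single passage to the limit gives all the conclusions. The same argument proves Borowsky's matrix version, and also his version for a closed range of finite codimension in a space with a separable predual common to all the norms (see Theorem 4 for the full hypotheses).

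The Hahn–Banach step is classical; compare James [6]. De Klerk, Glineur, and Taylor [4] likewise replace an exact line search by orthogonality relations, for smooth strongly convex functions. The closest estimate we know is due to Dilworth, Odell, Schlumprecht, and Zsák [5, Proposition 3.1]. They obtain a fixed contraction factor for greedy algorithms from continuity of the norming functional and uniform Fréchet differentiability, both of which are avoided here. The duality computation in Theorem 1(iii) is the standard one, used also in [3]. We have not been able to consult [1], [8], or the dissertation [2].

## 2. Dual Vectors

A *dual vector* for a nonzero $f\in X^*$ is a unit vector $x$ with $f(x)=\|f\|'$. The space $X$ is *strictly convex* if distinct unit vectors always have a midpoint of norm less than one.

In this section $R(A)$ is closed and of finite codimension. Let $L$ be the span of $R(A)$ and $b$, fix a basis $g_1,\dots,g_k$ of $L^\perp$, and set

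$$F(x)=\sum_{j=1}^k\overline{g_j(x)}\,g_j\in L^\perp .$$

Since $F(x)(x)=\sum_j|g_j(x)|^2$, and $L$ is the common kernel of the $g_j$,

$$F(x)(x)=0\iff F(x)=0\iff x\in L. \tag{2.1}$$

Suppose $X$ has a predual $Y$ containing $R(A)^\perp$, and give $X$ the weak\* topology. Its closed unit ball $B$ is then compact, by the Banach–Alaoglu theorem. The map $F$ is continuous. So is the pairing $(f,x)\mapsto f(x)$ on $R(A)^\perp\times X$, as one sees by expanding $f$ in a basis. If $X$ is finite-dimensional, one takes $Y=X^*$, and the topology is the usual one.

**Theorem 1.** *In (i) and (ii), assume that $X$ is strictly convex and has a predual containing $R(A)^\perp$.*

(i) *Every $f\in R(A)^\perp$ of norm one has exactly one dual vector $f'$.*

(ii) *Given $\eta>0$ and any norm $|\cdot|$ on $R(A)^\perp$, there is a $\theta\in(0,1)$ such that*

$$\min_\lambda\|f-\lambda F(f')\|'\le\theta$$

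*whenever $f\in R(A)^\perp$, $\|f\|'=1$, and $|F(f')|\ge\eta$.*

(iii) *Let the norm of $X$ be arbitrary, and let $f\in R(A)^\perp$ and $x\in X$ satisfy*

$$\|f\|'\le1,\quad \|x\|\le1,\quad f(x)=1,\quad f(b)\ge0,\quad F(x)=0. \tag{2.2}$$

*Then $f$ solves the dual problem and has $x$ as a dual vector. The equation $Av=b-f(b)x$ is consistent, and each of its solutions solves the primary problem.*

*Proof* (i). Existence follows from the compactness of $B$. The midpoint of two dual vectors has $f$-value one, hence norm one, so the two coincide.

*Proof* (ii). Let $K$ be the set of triples $(f,x,y)\in R(A)^\perp\times B\times B$ with

$$\|f\|'\le1,\quad f(x)=1,\quad |F(x)|\ge\eta,\quad F(x)(y)=0 .$$

These conditions are closed, so $K$ is compact. On $K$ we have $|f(y)|<1$. Otherwise a scalar multiple of $y$ would be a dual vector for $f$, and so would equal $x$. This would give $F(x)(x)=0$, hence $F(x)=0$ by (2.1). Thus there is a $\theta\in(0,1)$ with $|f(y)|\le\theta$ throughout $K$.

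Now take $f$ as in the statement and put $h=F(f')$. For every $y\in B\cap\ker h$ the triple $(f,f',y)$ lies in $K$, so the restriction of $f$ to $\ker h$ has norm at most $\theta$. By the Hahn–Banach theorem it extends to some $u\in X^*$ with $\|u\|'\le\theta$. Since $f-u$ vanishes on $\ker h$, we have $u=f-\lambda h$ for some scalar $\lambda$.

*Proof* (iii). The first three conditions force $\|f\|'=\|x\|=1$, so $x$ is a dual vector for $f$. By (2.1), $x=\beta b-Aw$ for some scalar $\beta$ and some $w\in V$. Applying $f$ gives $\beta f(b)=1$, so $v=f(b)w$ solves $Av=b-f(b)x$. For any solution $v$, any $z\in V$, and any $g\in R(A)^\perp$ with $\|g\|'\le1$,

$$|g(b)|=|g(b-Av)|\le\|b-Av\|=f(b)=f(b-Az)\le\|b-Az\| .$$

Hence both $f$ and $v$ are optimal. ∎

## 3. The Algorithms

The theorems of this section are numbered as in [3]. The algorithm is Borowsky's, with his steps grouped into four. Unless another norm is named, the primary and dual problems refer to $\|\cdot\|$.

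**Theorem 2.** *Let $X$ be finite-dimensional, let $A\colon V\to X$ be linear and 1–1, and let $b\notin R(A)$. Suppose that strictly convex norms $\|\cdot\|_n$ on $X$ converge pointwise to a norm $\|\cdot\|$. Then the following algorithm reaches Step 4 for every $n$, and its output has these properties.*

(1) *The sequence $(\hat f_n)$ has a limit point.*

(2) *All its limit points solve the dual problem.*

(3) *The sequence $(b-\hat f_n(b)\hat f_n')$ has a limit point. Each of its limit points equals $b-f(b)x$ for a solution $f$ of the dual problem and a $\|\cdot\|$-dual vector $x$ for $f$. The equation $Av=b-f(b)x$ has exactly one solution, and this solves the primary problem.*

**Step 1.** *Put $n=1$. Take any $f\in R(A)^\perp$ with $\|f\|_1'=1$ and $f(b)>0$.*

**Step 2.** *Let $x$ be the $\|\cdot\|_n$-dual vector for $f$, and put $h=F(x)$.*

**Step 3.** *If $\|h\|'>1/n$, choose a scalar $\alpha$ minimizing $\|f-\alpha h\|_n'$, replace $f$ by $(f-\alpha h)/\|f-\alpha h\|_n'$, and return to Step 2.*

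**Step 4.** *Otherwise record $\hat f_n=f$ and $\hat f_n'=x$. Replace $f$ by $f/\|f\|_{n+1}'$ and $n$ by $n+1$, and return to Step 2.*

*Proof that Step 4 is reached.* Step 1 is possible because $b\notin R(A)$, and Step 2 by Theorem 1(i). The minimum in Step 3 is attained, being a distance to a line. As $h\in L^\perp$, the functional $f-\alpha h$ lies in $R(A)^\perp$ and has the value $f(b)$ at $b$. It is therefore nonzero, and at every visit to Step 2

$$f\in R(A)^\perp,\qquad \|f\|_n'=1,\qquad 0<f(b)\le\|b\|_n .$$

Fix $n$, and apply Theorem 1(ii) to the norm $\|\cdot\|_n$, with $|\cdot|=\|\cdot\|'$ and $\eta=1/n$. Each replacement in Step 3 multiplies $f(b)$ by at least $1/\theta>1$. Since $f(b)\le\|b\|_n$, only finitely many can occur.

*Proof* (1). Expansion in a basis gives $\|a\|_n\le C\|a\|$ with $C$ independent of $n$. The norms $\|\cdot\|_n$ are thus equi-Lipschitz, so they converge uniformly on the compact unit sphere of $\|\cdot\|$ (compare Kripke [7]). Hence there are numbers $\kappa_n\to1$ with

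$$\|a\|\le\kappa_n\|a\|_n\qquad(a\in X). \tag{3.1}$$

The output of the algorithm therefore satisfies, for all $a\in X$,

$$|\hat f_n(a)|\le\|a\|_n,\quad \|\hat f_n'\|\le\kappa_n,\quad \hat f_n(\hat f_n')=1,\quad \hat f_n(b)>0,\quad \|F(\hat f_n')\|'\le1/n. \tag{3.2}$$

The first two relations show that $(\hat f_n)$ and $(\hat f_n')$ are bounded, and in the limit the five relations become the five conditions (2.2). We have shown:

> (∗) Every subsequence of $(\hat f_n,\hat f_n')$ has a further subsequence converging to a pair $(f,x)\in R(A)^\perp\times X$ that satisfies (2.2).

In particular (1) holds.

*Proof* (2). Apply (∗) to a subsequence along which $\hat f_n$ tends to the given limit point, and use Theorem 1(iii).

*Proof* (3). Along a subsequence supplied by (∗), $b-\hat f_n(b)\hat f_n'$ tends to $b-f(b)x$. So a limit point exists. Applying (∗) to a subsequence that approaches a given limit point shows that it has this form. Theorem 1(iii) gives the remaining assertions, the solution being unique because $A$ is 1–1. ∎

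For matrices, approximate solutions of the primary problem can be computed along the way.

**Theorem 3.** *In Theorem 2 let $X=\mathbb C^m$, and let $A$ be an $m\times p$ matrix of rank $p$. Let $\hat v_n$ be the least squares solution of $Av=b-\hat f_n(b)\hat f_n'$. Then $(\hat v_n)$ has a limit point, and all its limit points solve the primary problem. Moreover,*

$$\delta_n=\|b-A\hat v_n\|-\frac{\hat f_n(b)}{\|\hat f_n\|'}\longrightarrow0 .$$

*Proof.* We have $\hat v_n=(A^*A)^{-1}A^*(b-\hat f_n(b)\hat f_n')$. Along a subsequence supplied by (∗), the last factor tends to $Av$, where $v$ solves the primary problem and $\|b-Av\|=f(b)$. Along it, therefore, $\hat v_n\to v$, $\|\hat f_n\|'\to1$, and $\delta_n\to0$. Every subsequence contains one of this kind, and the theorem follows. ∎

Thus the stopping test $\delta_n<\epsilon$ of [3] is eventually passed. The optimal value lies between the two terms of $\delta_n$, so at that point $\hat v_n$ and $\hat f_n/\|\hat f_n\|'$ both attain it to within $\epsilon$.

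We turn to infinite dimensions. The statement in [3] refers to a predual of $X$ without singling out a norm. We take it to be a predual, suitably renormed, for each of the norms, as the existence theorem for dual vectors in [3] requires. The Appendix shows that Step 2 may otherwise be impossible.

**Theorem 4.** *Let $X$ be a Banach space with norm $\|\cdot\|$ and with strictly convex norms $\|\cdot\|_n$ such that $\|a\|\le\|a\|_n$ and $\|a\|_n\to\|a\|$ for all $a\in X$. Suppose that a separable space $Y$ is a predual for each of these norms. Let $A\colon V\to X$ be linear and 1–1, with $R(A)$ weak\* closed and of finite codimension, $R(A)^\perp\subset Y$, and $b\notin R(A)$. Then the conclusions of Theorem 2 hold, with $\|\cdot\|'$ limit points in (1) and (2) and weak\* limit points in (3).*

*Proof.* Theorem 1(i) and (ii) apply to each $\|\cdot\|_n$, so Step 4 is reached as before. Inequality (3.1) holds by hypothesis with $\kappa_n=1$, and (3.2) follows.

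The sequence $(\hat f_n)$ is pointwise bounded and lies in the finite-dimensional space $R(A)^\perp$, so it is bounded. The sequence $(\hat f_n')$ lies in the unit ball of $\|\cdot\|$. Since $Y$ is separable, closed balls of $X$ are compact and metrizable in the weak\* topology. Convergent subsequences can therefore be extracted, and weak\* limit points of bounded sequences are limits of subsequences.

The continuity of $F$ and of the pairing, noted in Section 2, again turns (3.2) into (2.2). This proves (∗), with weak\* convergence in the second coordinate, and (1)–(3) follow from it word for word. ∎

## Appendix

This example plays no part in the proofs. It shows that in Theorem 4 a predual for $\|\cdot\|$ alone does not suffice to run the algorithm.

Take $X=\ell^1$ with its usual norm $\|\cdot\|$, and $Y=c_0$. Let $A$ be the inclusion of $\{a:a_1=0\}$ in $X$, and let $b=(1,0,0,\dots)$. With $|\cdot|_2$ the $\ell^2$ norm, put

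$$\|a\|_n=\|a\|+\frac{|a|_2}{n}+\Big|\frac{a_1}{n}-2\sum_{j>n}a_j\Big| .$$

The middle term makes these norms strictly convex, and they converge pointwise to $\|\cdot\|$ from above.

If $a_1=1$ and $s=\sum_{j>1}|a_j|$, then

$$\|a\|_n\ge 1+\frac{|a|_2}{n}+s+\max\Big(0,\frac1n-2s\Big)>1+\frac3{2n}.$$

Indeed, the last two terms of the middle expression sum to at least $1/(2n)$, strictly so if $s=0$, while $|a|_2>1$ if $s>0$. The bound is approached by spreading a total of $1/(2n)$ evenly over more and more coordinates beyond the $n$th.

The hyperplane $a_1=1$ thus has no element of least $\|\cdot\|_n$-norm. Consequently the functional $a\mapsto a_1$, which spans $R(A)^\perp$, has no $\|\cdot\|_n$-dual vector.

## References

1. H. Anton and C. S. Duris, On an algorithm for best approximate solutions to $Av=b$ in normed linear spaces, *J. Approximation Theory* **8** (1973), 133–141.
2. M. S. Borowsky, "Best Approximate Solutions of $Av=b$," Ph.D. dissertation, Drexel University, 1973.
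3. M. S. Borowsky, Algorithms for solving the dual problem for $Av=b$ with varying norms, *J. Approximation Theory* **17** (1976), 107–114.
4. E. de Klerk, F. Glineur, and A. B. Taylor, On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions, arXiv:1606.09365 (2016).
5. S. J. Dilworth, E. Odell, Th. Schlumprecht, and A. Zsák, On the convergence of greedy algorithms for initial segments of the Haar basis, arXiv:0905.3036 (2009).
6. R. C. James, Orthogonality and linear functionals in normed linear spaces, *Trans. Amer. Math. Soc.* **61** (1947), 265–292.
7. B. R. Kripke, Best approximation with respect to nearby norms, *Numer. Math.* **6** (1964), 103–105.
8. V. P. Sreedharan, Solutions of overdetermined linear equations which minimize error in an abstract norm, *Numer. Math.* **13** (1969), 146–151.
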